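\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,lmodern,hyperref}
\usepackage[margin=2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\V}{\R_{\le r}^{m \times n}}
\newcommand{\M}{\R_r^{m \times n}}
\newcommand{\Sing}{\R_{< r}^{m \times n}}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\tp}{\top}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\rank}{rk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator*{\setlim}{Lim}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{On the analyticity of the shortest paths in the determinantal variety}
\author{Claude}
\date{Autonomous unpublished manuscript}

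\begin{document}
\maketitle

\begin{abstract}
Riemannian methods for low-rank problems work on the manifold of $m \times n$ real matrices of rank $r < \min\{m,n\}$, endowed with the Frobenius metric. That manifold is incomplete, and the tangent cone to its closure, the determinantal variety, is discontinuous at every matrix of lower rank. We prove that every shortest path in the variety is nevertheless real analytic, even where its rank drops, and is determined by its initial position and velocity. We also find exactly which tangent vectors $\eta$ at $X$ are initial velocities of shortest paths. If the singular value $\sigma_{r+1}(X+t\eta)$ vanishes to finite order $\alpha$ at $t=0$, the condition is that the limit of $\sigma_{r+1}(X+t\eta)/\sigma_r(X+t\eta)$ be at most $1/(4\alpha(\alpha-1))$; a shortest path can pass through $X$ with that velocity if and only if the limit is zero. Finally, we deduce a Hopf--Rinow theorem for the incomplete manifold: from each of its points, minimizing geodesics reach every point outside a closed set of codimension at least $m+n-2r$, and this bound is attained.
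\end{abstract}

\section{Introduction}
\label{sec:Introduction}
Many algorithms for low-rank optimization and approximation rely on the Riemannian geometry of the manifold $\M$ of $m \times n$ real matrices of rank $r$, with the metric induced by the Frobenius norm \cite{KochLubich,Vandereycken,AbsilOseledets}. The global theorems of Riemannian geometry require completeness, which this manifold lacks. Its closure is the determinantal variety
\begin{equation*}
\V := \{X \in \R^{m \times n} \mid \rank X \le r\}, \qquad 1 \le r < \min\{m,n\},
\end{equation*}
whose singular points are the matrices of rank less than $r$. They are a well-documented obstacle to convergence analysis \cite{SchneiderUschmajew,LevinKileelBoumal,HouLiZhang,RebjockBoumal}. Olikier and Absil \cite[Theorem~4.1]{OlikierAbsil} measured how badly the first-order geometry degenerates there: at a matrix of rank $s$ with $0<s<r$, the inner and outer limits of the tangent spaces to $\M$ are the tangent cones to $\R_{\le s}^{m \times n}$ and $\R_{\le 2r-s}^{m \times n}$, respectively. One may thus expect a shortest path to be able to turn a corner at such a matrix, to branch there, or to change its rank infinitely often.

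We show that none of this happens. Our main result, Theorem~\ref{theorem:Main}, states that every shortest path in $\V$ for the Frobenius norm is real analytic and determined by its initial data. Unless the path is a line segment of rank less than $r$, the tangent cone along it has only finitely many discontinuities, all removable. The theorem also characterizes the tangent vectors that start a shortest path, and those with which a shortest path can pass through a given point. The first characterization involves the best constant in Hardy's inequality. For example, in $\R_{\le 3}^{4 \times 4}$ and for $0 < x \le 1$, a shortest path leaves
\begin{equation}
\label{eq:Example}
X = \diag(1,x,0,0) \quad \text{with velocity} \quad \eta = \begin{bmatrix} 0 & I_2 \\ I_2 & 0 \end{bmatrix}
\end{equation}
if and only if $x \le \frac{1}{8}$. We deduce in Theorem~\ref{theorem:HopfRinow} that the conclusion of the Hopf--Rinow theorem holds on $\M$, from every starting point, outside a closed set of codimension at least $m+n-2r$.

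The geodesic equation and the curvature of $\M$ are known \cite{FepponLermusiaux}, and the inner distance of $\V$ is known to be equivalent to the Frobenius distance \cite{KatzEtAl,KernerPedersenRuas}. For $r=1$, the variety is a cone over a compact manifold and its geodesics are explicit; see \cite{JacobssonEtAl}, which treats rank-one tensors. Shortest paths between positive-semidefinite matrices of different ranks are described in \cite{ThanwerdasPennec} for the Bures--Wasserstein metric, for which they lift to line segments. We know of no earlier regularity theorem for shortest paths through the singular points of $\V$ when $r \ge 2$. Analyticity is not a general property of shortest paths in algebraic varieties: it already fails for symmetric matrices of bounded rank (Section~\ref{subsec:Symmetric}). Our proof borrows from the theory of free boundaries the blow-up method and the monotonicity argument of Weiss \cite{Weiss}.

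Section~\ref{sec:Preliminaries} fixes the notation. Section~\ref{sec:Model} solves a model variational problem, which is used in Section~\ref{sec:Main} to prove Theorem~\ref{theorem:Main}. Section~\ref{sec:Complementary} gives consequences for tangent cones and for the exponential map, and Section~\ref{sec:HopfRinow} contains the Hopf--Rinow theorem.

\section{Preliminaries}
\label{sec:Preliminaries}
We collect facts about the tangent cone in Section~\ref{subsec:Cone}, about shortest paths in Section~\ref{subsec:Paths} and about analytic curves of matrices in Section~\ref{subsec:Analytic}. Throughout, $m$, $n$ and $r$ are positive integers with $r < \min\{m,n\}$, and analytic means real analytic. The letter $K$ denotes a positive constant that may change from line to line. It never depends on the time $t$, on the scales $\rho$, $\delta$ and $\varepsilon$, or on a competing path.

\subsection{The determinantal variety and its tangent cone}
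\label{subsec:Cone}
We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Frobenius inner product and norm, $\norm{\cdot}_2$ for the spectral norm, and $\sigma_1 \ge \sigma_2 \ge \cdots$ for the singular values. The set $\M$ is an analytic manifold of dimension $d_r := r(m+n-r)$. It is open in $\V$, and its complement in $\V$ is denoted by $\Sing$. The blocks of a $2 \times 2$ block matrix $D$ are denoted by $D_{ij}$. If $D_{11}$ is invertible of order $p$, then
\begin{equation}
\label{eq:Schur}
\rank D = p + \rank(D_{22} - D_{21} D_{11}^{-1} D_{12}).
\end{equation}
If $X = U \diag(S,0) V^\tp$, where $U$ and $V$ are orthogonal and $S$ is invertible of order $s \le r$, then the tangent cone to $\V$ at $X$ is \cite[Theorem~3.2]{SchneiderUschmajew}
\begin{equation}
\label{eq:Cone}
T(X) := \Big\{\eta \mid \liminf_{t \to 0^+} d(X+t\eta,\V)/t = 0\Big\} = \{U D V^\tp \mid \rank D_{22} \le r-s\},
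\end{equation}
where $d$ is the Frobenius distance. We call $(X,\eta)$ a \emph{tangent pair} if $X \in \V$ and $\eta \in T(X)$.

A matrix $N$ is normal to $\M$ at $X$ if and only if $X^\tp N = 0$ and $N X^\tp = 0$. In that case,
\begin{equation}
\label{eq:Reach}
2|\ip{N}{Y-X}| \le \frac{\norm{N}_2}{\sigma_r(X)} \norm{Y-X}^2 \quad \text{for all } Y \in \V.
\end{equation}
Indeed, if $N \ne 0$ and $c := \sigma_r(X)/\norm{N}_2$, the Eckart--Young theorem gives $\norm{Y-X \pm cN}^2 \ge \norm{cN}^2$. A \emph{Riemannian geodesic} is a smooth curve in $\M$ whose acceleration is everywhere normal.

\subsection{Shortest paths}
\label{subsec:Paths}
A \emph{path} in a closed set is a map of Sobolev class $H^1$ from a compact interval $I$ to that set. A \emph{shortest path} minimizes the energy $\int_I \norm{\gamma'}^2$ among the paths on $I$ with the same endpoints. Equivalently, it has minimal length and constant speed. Its restrictions are shortest paths. Any two points of $\V$ are joined by a shortest path, by the direct method of the calculus of variations. On every open interval on which it has rank $r$, such a path is a Riemannian geodesic.

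The first point of the next proposition is a form of the equivalence of distances proved in \cite{KatzEtAl,KernerPedersenRuas}.

\begin{proposition}
\label{prop:Segments}
Let $0 \le k < \min\{m,n\}$ and $A, B \in \R_{\le k}^{m \times n}$.
\begin{enumerate}
\item Some path in $\R_{\le k}^{m \times n}$ from $A$ to $B$ has length at most $\sqrt{2}\norm{A-B}$.
\item If $\norm{A} = \norm{B} = 1$ and no such path has length less than $2$, then $B = -A$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Pi$ be the orthogonal projector onto $\im A$. The segments $[A,\Pi B]$ and $[\Pi B,B]$ lie in $\R_{\le k}^{m \times n}$ and are orthogonal, which gives the first point.

Let $\mathcal{S}$ be the set of unit matrices in $\R_{\le k}^{m \times n}$. If a path of length $\phi < \pi$ joins $A$ to $B$ in $\mathcal{S}$, then unrolling the cone over it onto a planar sector yields a path of length $2\sin(\phi/2) < 2$. Under the assumption of the second point, all paths from $A$ to $B$ in $\mathcal{S}$ thus have length at least $\pi$. Choose $Z \in \mathcal{S}$ of rank $k$ with $\im Z \supseteq \im A$ and $\im Z^\tp \supseteq \im B^\tp$. Replacing $Z$ by $-Z$ if necessary, we may assume that the angles between $A$ and $Z$ and between $Z$ and $B$ have sum at most $\pi$. If one of them is $\pi$, then $B=-A$. Otherwise, the two great-circle arcs lie in $\mathcal{S}$, and so they form a path of minimal length $\pi$. Since $\mathcal{S}$ is a smooth manifold near $Z$, this path has no corner at $Z$. It is therefore half of a great circle, and $B=-A$.
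\end{proof}

For a vector-valued $f \in H^1(0,\rho)$, we use the seminorm
\begin{equation*}
[f]_\rho := \Big(\rho \int_0^\rho \norm{f'}^2\Big)^{1/2}.
\end{equation*}
If $f(0)=0$, then the Cauchy--Schwarz and Hardy inequalities give
\begin{equation}
\label{eq:Hardy}
\norm{f(t)} \le [f]_t, \qquad \int_0^\rho \frac{\norm{f}^2}{t} \le [f]_\rho^2, \qquad \int_0^\rho \frac{\norm{f}^2}{t^2} \le 4 \int_0^\rho \norm{f'}^2.
\end{equation}
If also $f(\rho)=0$, Hardy's inequality has a remainder term, as in \cite{BrezisMarcus}:
\begin{equation}
\label{eq:ImprovedHardy}
\int_0^\rho \Big(\frac{1}{4t^2} + \frac{1}{\rho t}\Big) \norm{f}^2 \le \int_0^\rho \norm{f'}^2.
\end{equation}
To see this, write $f = \sqrt{t}\,g$. Then $\int_0^\rho (\norm{f'}^2 - \norm{f}^2/(4t^2)) = \int_0^\rho t\norm{g'}^2 =: c$. Moreover, $\norm{g(t)}^2 \le c\log(\rho/t)$, so that $\int_0^\rho \norm{g}^2 \le c\rho$.

\subsection{Analytic curves of matrices}
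\label{subsec:Analytic}
Let $R$ be an $m \times n$ matrix that depends analytically on $t$ near $0$. By \cite{BunseGerstnerEtAl}, it has an \emph{analytic SVD} $R = U \Sigma V^\tp$: the three factors are analytic, $U$ and $V$ are orthogonal, and $\Sigma$ is diagonal with entries of any sign. We order these entries so that $|\Sigma_{ii}(t)| = \sigma_i(R(t))$ for small $t>0$. Their orders of vanishing at $0$ are called the \emph{orders} of $R$, and are denoted by $\alpha_1 \le \alpha_2 \le \cdots$, with values in $\N \cup \{\infty\}$. By the Cauchy--Binet formula, the least order of vanishing of a $j \times j$ minor of $R$ is $\alpha_1 + \dots + \alpha_j$.

The orders of a tangent pair $(X,\eta)$ are those of the line $\ell(t) := X + t\eta$. We set
\begin{equation}
\label{eq:Invariants}
\alpha(X,\eta) := \alpha_{r+1}, \qquad q(X,\eta) := \lim_{t \to 0} \frac{\sigma_{r+1}(\ell(t))}{\sigma_r(\ell(t))} \in [0,1],
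\end{equation}
with the convention that $q(X,\eta) := 0$ if $\alpha_{r+1} = \infty$, that is, if the line lies in $\V$. By \eqref{eq:Cone}, $\alpha(X,\eta) \ge 2$. Moreover, $q(X,\eta) > 0$ if and only if $\alpha_r = \alpha_{r+1} < \infty$. In particular, $q(X,\eta)=0$ if $X \in \M$. Finally, $\theta$ denotes the operator $t \frac{\mathrm{d}}{\mathrm{d}t}$.

\section{On the approximation of a monomial by a path of bounded rank}
\label{sec:Model}
This section contains the variational tools. The first one says that a function which is nearly linear at every scale cannot decay much faster than linearly.

\begin{lemma}
\label{lemma:Dyadic}
Let $f \in H^1(0,\delta)$ satisfy $f(0)=0$ and $[f]_\rho = O(\rho^{3/2})$. Let $c \ge 0$ and $\kappa \ge 2$. If $[f]_\rho \le 1.005\norm{f(\rho)} + c\rho^\kappa$ for all small $\rho$, then $[f]_\rho \le 200c\rho^\kappa$ for all small $\rho$.
\end{lemma}

\begin{proof}
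Suppose that $[f]_\rho > 200c\rho^\kappa$ for some small $\rho$. Then $\norm{f(\rho)} \ge 0.99[f]_\rho$. The function $g(t) := f(t) - tf(\rho)/\rho$ vanishes at $0$ and $\rho$, so that
\begin{equation*}
4\norm{g(\rho/2)}^2 \le [g]_\rho^2 = [f]_\rho^2 - \norm{f(\rho)}^2 \le 0.02[f]_\rho^2.
\end{equation*}
Hence $[f]_{\rho/2} \ge \norm{f(\rho/2)} \ge 0.4[f]_\rho$. As $0.4 > 2^{-\kappa}$, the supposition also holds at $\rho/2$. By induction, $[f]_{\rho/2^j} \ge 0.4^j[f]_\rho > 0$ for all $j$. This is impossible, since $0.4 > 2^{-3/2}$.
\end{proof}

In the rest of the section, $M \in \R^{m \times n}$, and $\alpha \ge 2$ and $0 \le k < \min\{m,n\}$ are integers. For a path $Z$ in $\R_{\le k}^{m \times n}$ and an interval $I$, let
\begin{equation*}
\En_I(Z) := \int_I \norm{(Z - t^\alpha M)'}^2.
\end{equation*}
We say that a path $Z$ with $Z(0)=0$ is \emph{almost optimal} if, for all small $\rho$ and for $I = [0,\rho]$,
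\begin{equation}
\label{eq:AlmostOptimal}
\En_I(Z) \le K\rho^{2\alpha-1} \qquad \text{and} \qquad \En_I(Z) \le \En_I(\tilde{Z}) + K\rho^{2\alpha}
\end{equation}
for every path $\tilde{Z}$ in $\R_{\le k}^{m \times n}$ that agrees with $Z$ at the ends of $I$. It is \emph{almost optimal across $0$} if this also holds for $I = [-\rho,0]$ and $I = [-\rho,\rho]$.

\begin{lemma}
\label{lemma:Limit}
Let $I$ be $[0,1]$ or $[-1,1]$, and let $Z$ satisfy \eqref{eq:AlmostOptimal} on $\rho I$ for all small $\rho$. If $\rho_j \to 0$ and $Z_j(t) := \rho_j^{-\alpha} Z(\rho_j t)$ converges to $Z_\infty$ in $H^1(I)$, then $Z_\infty$ minimizes $\En_I$ among the paths in $\R_{\le k}^{m \times n}$ with the same endpoints.
\end{lemma}

\begin{proof}
Let $\tilde{Z}$ be a competitor, and let $\varepsilon_j \to 0^+$ bound the distances between the endpoints of $Z_j$ and those of $Z_\infty$. Remove an interval of length $\varepsilon_j$ at each end of $I$ and reparametrize $\tilde{Z}$ affinely on what remains. On the two removed intervals, join it to the endpoints of $Z_j$ with speed at most $\sqrt{2}$, using Proposition~\ref{prop:Segments}. The resulting paths $\tilde{Z}_j$ converge to $\tilde{Z}$ in $H^1(I)$, and $\En_I(Z_j) \le \En_I(\tilde{Z}_j) + K\rho_j$ by scaling. Let $j \to \infty$.
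\end{proof}

The next proposition is the source of the threshold in Theorem~\ref{theorem:Main}. Its first step follows \cite{Weiss}.

\begin{proposition}
\label{prop:OneSided}
If $Z$ is almost optimal, then $M$ has a unique nearest point $W$ in $\R_{\le k}^{m \times n}$, and $[Z - t^\alpha W]_\rho = o(\rho^\alpha)$. If moreover $1 \le k < \rank M$, then
\begin{equation}
\label{eq:Threshold}
4\alpha(\alpha-1)\,\sigma_{k+1}(M) \le \sigma_k(M).
\end{equation}
\end{proposition}

\begin{proof}
The functions $y(t) := t^{-\alpha}Z(t) - M$ and $e(\rho) := \rho^{1-2\alpha}\En_{[0,\rho]}(Z)$ are bounded. The competitor $(t/\rho)^\alpha Z(\rho)$ gives $(2\alpha-1)e(\rho) \le \alpha^2\norm{y(\rho)}^2 + K\rho$. Since $\theta e = -(2\alpha-1)e + \norm{\theta y + \alpha y}^2$, we obtain, for almost every small $t$,
\begin{equation*}
\theta\big(e - \alpha\norm{y}^2\big) \ge \norm{\theta y}^2 - Kt.
\end{equation*}
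Hence $\omega(\rho) := \int_0^\rho \norm{\theta y}^2 \,\mathrm{d}t/t$ is finite and tends to $0$ with $\rho$. As $\norm{y(t)-y(\rho)}^2 \le \omega(\rho)\log(\rho/t)$ for $t \le \rho$,
\begin{equation}
\label{eq:Homogeneous}
[Z - (t/\rho)^\alpha Z(\rho)]_\rho^2 = \rho\int_0^\rho t^{2\alpha-2}\norm{\theta y + \alpha(y - y(\rho))}^2 \le K\omega(\rho)\rho^{2\alpha}.
\end{equation}
Let $W$ be a cluster point of $\rho^{-\alpha}Z(\rho)$ as $\rho \to 0$, and let $N := M-W$. By \eqref{eq:Homogeneous} and Lemma~\ref{lemma:Limit}, the path $t^\alpha W$ minimizes $\En_{[0,1]}$.

Let $B$ be such that $W + \R B \subseteq \R_{\le k}^{m \times n}$, and let $b$ be a smooth function with compact support in $(0,1)$. The derivative of $\En_{[0,1]}(t^\alpha W + \varepsilon bB)$ at $\varepsilon = 0$ is $2\alpha(\alpha-1)\ip{N}{B}\int_0^1 t^{\alpha-2}b$, so that $\ip{N}{B}=0$. We can take any $B$ with $\im B \subseteq \im W$ or $\im B^\tp \subseteq \im W^\tp$ and, if $\rank W < k$, any $B$ of rank one. Thus either $N=0$, or $\rank W = k$, $W^\tp N = 0$ and $NW^\tp = 0$. If $N=0$ or $k=0$, then $W$ is clearly the unique nearest point to $M$.

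In the remaining case, there are orthonormal bases in which $W$ and $N$ are diagonal with disjoint supports. Let $\lambda := \sigma_k(W)$ and $\mu := \sigma_1(N)$, and consider the $2 \times 2$ diagonal block in which $W = \diag(\lambda,0)$ and $M = \diag(\lambda,\mu)$. For $h>0$, let $b(t) := \sqrt{t}\sin(h\log t)$ on $[\mathrm{e}^{-\pi/h},1]$ and $b := 0$ elsewhere. Replace that block of $t^\alpha W$ by the rank-one matrix
\begin{equation*}
\begin{bmatrix} \lambda t^\alpha & \varepsilon b \\ -\varepsilon b & -\varepsilon^2b^2/(\lambda t^\alpha) \end{bmatrix}.
\end{equation*}
We integrate by parts and use $b'' = -(\frac14+h^2)b/t^2$ on the support of $b$. The change in $\En_{[0,1]}$ is
\begin{equation*}
2\varepsilon^2\int_0^1 \Big(b'^2 - \alpha(\alpha-1)\frac{\mu}{\lambda}\frac{b^2}{t^2}\Big) + O(\varepsilon^4)
= 2\varepsilon^2\Big(\frac14 + h^2 - \alpha(\alpha-1)\frac{\mu}{\lambda}\Big)\int_0^1\frac{b^2}{t^2} + O(\varepsilon^4).
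\end{equation*}
It is nonnegative and $h$ is arbitrary, so $4\alpha(\alpha-1)\mu \le \lambda$. In particular $\mu < \lambda$. Therefore $\lambda = \sigma_k(M)$, $\mu = \sigma_{k+1}(M)$, and $W$ is the unique nearest point to $M$.

In all cases the cluster point is unique, and \eqref{eq:Homogeneous} completes the proof.
\end{proof}

\begin{proposition}
\label{prop:TwoSided}
If $1 \le k < \rank M$, then no path is almost optimal across $0$.
\end{proposition}

\begin{proof}
Suppose that $Z$ is such a path. Apply Proposition~\ref{prop:OneSided} to $Z$, and to $t \mapsto Z(-t)$ with $(-1)^\alpha M$ in place of $M$. It follows that $\rho^{-\alpha}Z(\rho t)$ converges to $t^\alpha W$ in $H^1(-1,1)$. By Lemma~\ref{lemma:Limit}, this limit minimizes $\En_{[-1,1]}$.

Consider the same $2 \times 2$ block as in the preceding proof. On $[-1,1]$, let $\zeta$ be $\mu t^\alpha$ minus its affine interpolant at $\pm1$, and let $\zeta := 0$ elsewhere. Since $\alpha \ge 2$, $\zeta$ is not zero. For small $\varepsilon>0$, set $z(t) := \varepsilon^\alpha\zeta(t/\varepsilon)$ and $c(t) := \varepsilon^{\alpha-1/4}(1-|t|)$. Replace the block of $t^\alpha W$ by
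\begin{equation*}
\begin{bmatrix} \lambda t^\alpha & \lambda t^\alpha z/c \\ c & z \end{bmatrix},
\end{equation*}
with $z/c := 0$ outside $[-\varepsilon,\varepsilon]$. This matrix has rank at most one and has the required values at $\pm1$. Each off-diagonal entry increases $\En_{[-1,1]}$ by $O(\varepsilon^{2\alpha-1/2})$. The last entry changes it by
\begin{equation*}
\int_{-1}^1 \big(z'^2 - 2\mu\alpha t^{\alpha-1}z'\big) = -\varepsilon^{2\alpha-1}\int_{-1}^1\zeta'^2.
\end{equation*}
The total change is negative for small $\varepsilon$, a contradiction.
\end{proof}

\section{Main result}
\label{sec:Main}
We now describe all shortest paths in $\V$. A map is called analytic on a compact interval if it extends analytically to a neighborhood of that interval.

\begin{theorem}
\label{theorem:Main}
Let $\gamma : [t_0,t_1] \to \V$ be a shortest path.
\begin{enumerate}
\item The path $\gamma$ is analytic on $[t_0,t_1]$. It is the only shortest path on that interval with initial position $\gamma(t_0)$ and initial velocity $\gamma'(t_0)$.
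\item Either $\gamma$ is a line segment contained in $\Sing$, or $\rank\gamma(t) = r$ for all but finitely many $t$. In the second case, there is an analytic map $\mathcal{T}$ from $[t_0,t_1]$ to the Grassmann manifold of $d_r$-dimensional subspaces of $\R^{m \times n}$ such that $\mathcal{T}(t) = T(\gamma(t))$ whenever $\rank\gamma(t) = r$.
\end{enumerate}
Moreover, let $(X,\eta)$ be a tangent pair, and let $\alpha$ and $q$ be defined by \eqref{eq:Invariants}. A shortest path with $\gamma(0) = X$ and $\gamma'(0) = \eta$ exists:
\begin{enumerate}
\setcounter{enumi}{2}
\item on $[0,\delta]$ for some $\delta>0$ if and only if $q = 0$ or $q \le \dfrac{1}{4\alpha(\alpha-1)}$;
\item on $[-\delta,\delta]$ for some $\delta>0$ if and only if $q=0$.
\end{enumerate}
\end{theorem}

For the pair \eqref{eq:Example}, the two smallest singular values of $X+t\eta$ are asymptotic to $t^2/x$ and $t^2$. Thus $\alpha = 2$ and $q = x$, which gives the threshold $\frac18$.

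\subsection{Proof of Theorem~\ref{theorem:Main}}
The proof consists of four propositions, whose roles are shown in Table~\ref{tab:Scheme}. They rest on three lemmas. Lemma~\ref{lemma:FirstOrder} shows that a shortest path has a velocity at every time. Lemma~\ref{lemma:Equation} writes the geodesic equation in a form that can be solved at a singular point. Lemma~\ref{lemma:BlowUp} reduces the comparison between a shortest path and an analytic curve to the problem of Section~\ref{sec:Model}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|}
\hline
& $q=0$ & $q>0$\\
\hline
Construction of an analytic shortest path & Proposition~\ref{prop:ExistenceGap} & Proposition~\ref{prop:ExistenceResonant}\\
\hline
Absence of other shortest paths & Proposition~\ref{prop:UniquenessGap} & Proposition~\ref{prop:UniquenessResonant}\\
\hline
\end{tabular}
\caption{Shortest paths with a prescribed position and velocity at time $0$.}
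\label{tab:Scheme}
\end{table}

\begin{lemma}
\label{lemma:FirstOrder}
A shortest path $\gamma : [0,\delta] \to \V$ with $\gamma(0) = X$ has a right derivative $\eta \in T(X)$ at $0$, and $[\gamma - X - t\eta]_\rho = O(\rho^{3/2})$. A shortest path on $[-\delta,\delta]$ is differentiable at $0$.
\end{lemma}

\begin{proof}
We may assume that $X = \diag(S,0)$ with $S$ invertible of order $s$. The map
\begin{equation*}
\Psi(D) := X + D + \diag\big(0, D_{21}(S+D_{11})^{-1}D_{12}\big)
\end{equation*}
is an analytic diffeomorphism near $0$, and its derivative at $0$ is the identity. By \eqref{eq:Schur} and \eqref{eq:Cone}, it maps a neighborhood of $0$ in $T(X)$ onto a neighborhood of $X$ in $\V$. The images of the segments $[0,D]$ thus join $X$ to every nearby $Y \in \V$ with length at most $\norm{Y-X}(1+K\norm{Y-X})$.

Let $v$ be the speed of $\gamma$ and $\eta_\rho := (\gamma(\rho)-X)/\rho$. Then $v \le \norm{\eta_\rho}(1+K\rho)$, and hence
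\begin{equation*}
\int_0^\rho\norm{\gamma'-\eta_\rho}^2 = \rho(v^2 - \norm{\eta_\rho}^2) \le K\rho^2.
\end{equation*}
This gives $\norm{\eta_{\rho'}-\eta_\rho} \le K\sqrt{\rho}$ for $\rho' \in [\rho/2,\rho]$. Summing over dyadic scales, we find that $\eta_\rho$ has a limit $\eta$ and that $\norm{\eta_\rho-\eta} \le K\sqrt{\rho}$. The first statement follows.

For the second, let $\eta_-$ and $\eta_+$ be the left and right derivatives. They lie in $T(X) = -T(X)$ and have norm $v$. Write $\gamma(\pm\rho) = \Psi(\rho D_\pm)$, where $D_\pm \in T(X)$ tends to $\pm\eta_\pm$ as $\rho \to 0$. Suppose that some path in $T(X)$ from $-\eta_-$ to $\eta_+$ has length less than $2v$. By Proposition~\ref{prop:Segments}, there is $\varepsilon>0$ such that, for all small $\rho$, a path in $T(X)$ of length at most $2v-\varepsilon$ joins $D_-$ to $D_+$. Its image under $D \mapsto \Psi(\rho D)$ has length at most $\rho(2v-\varepsilon)(1+K\rho) < 2v\rho$, a contradiction.

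The broken line equal to $t\eta_-$ on $[-1,0]$ and to $t\eta_+$ on $[0,1]$ is therefore a shortest path in $T(X)$. That cone is the orthogonal product of a linear space and $\R_{\le r-s}^{(m-s) \times (n-s)}$. Energies add, so both components of the broken line are shortest paths. The first is then affine. The second has constant speed, and is affine by the second point of Proposition~\ref{prop:Segments}. Thus $\eta_- = \eta_+$.
\end{proof}

In the next lemma, leading blocks have order $r$. We assume that, for an integer $\beta \ge 2$,
\begin{equation}
\label{eq:NormalForm}
\ell = U\big(\diag(S,0) + t^\beta A\big)V^\tp,
\end{equation}
where $U$ and $V$ are orthogonal, and $U$, $V$, $S$, $A$ and $J_0 := t^\beta S^{-1}$ are analytic near $t=0$. Given a matrix $E$, we set
\begin{equation*}
x := (E_{11},E_{12},E_{21}), \quad B := A+E, \quad J := (I_r+J_0B_{11})^{-1}J_0, \quad P := B_{21}J, \quad Q := JB_{12}.
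\end{equation*}
Note that $J$, $P$ and $Q$ are functions of $(t,x)$. We also write $\mathcal{D} := (\theta+\beta)(\theta+\beta-1)$.

\begin{lemma}
\label{lemma:Equation}
Let $\gamma = \ell + t^\beta UEV^\tp$ be smooth on an interval that does not contain $0$ and on which $I_r+J_0B_{11}$ is invertible. Then $\gamma$ lies in $\V$ if and only if
\begin{equation}
\label{eq:Constraint}
E_{22} = -A_{22} + B_{21}JB_{12}.
\end{equation}
In that case $\gamma$ has rank $r$, and
\begin{equation}
\label{eq:Factorization}
\gamma = U\begin{bmatrix} I_r \\ P \end{bmatrix}(S+t^\beta B_{11})\begin{bmatrix} I_r & Q \end{bmatrix}V^\tp.
\end{equation}
It is then a Riemannian geodesic if and only if $H := t^{2-\beta}U^\tp\gamma''V$ satisfies
\begin{equation}
\label{eq:Geodesic}
H_{11} = P^\tp H_{22}Q^\tp, \qquad H_{12} = -P^\tp H_{22}, \qquad H_{21} = -H_{22}Q^\tp.
\end{equation}
Furthermore, $H - \mathcal{D}E$ is $t$ times a linear function of $(E,\theta E)$ whose coefficients are analytic near $t=0$.
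\end{lemma}

\begin{proof}
Since $J = t^\beta(S+t^\beta B_{11})^{-1}$, \eqref{eq:Constraint} and \eqref{eq:Factorization} follow from \eqref{eq:Schur}. By \eqref{eq:Factorization}, $\gamma''$ is normal if and only if $[I_r \; P^\tp]H = 0$ and $H[I_r \; Q]^\tp = 0$, which is \eqref{eq:Geodesic}. Finally, $\gamma'' = t^{\beta-2}\mathcal{D}(UEV^\tp)$, and $\theta U$, $\theta^2U$, $\theta V$ and $\theta^2V$ are divisible by $t$.
\end{proof}

\begin{lemma}
\label{lemma:BlowUp}
Let $\gamma : [0,\delta] \to \V$ be a shortest path with initial data $(X,\eta)$, and let $R$ be an analytic curve with the same initial data. Assume that either $R = \ell$ or, for small $t>0$, $R$ is a Riemannian geodesic with $\norm{R''}_2 \le K\sigma_r(R)/t$. Let $R = U\Sigma V^\tp$ be an analytic SVD with orders $\alpha_i$, and set $\alpha := \alpha_{r+1}$ and $F := U^\tp(\gamma-R)V$.
\begin{enumerate}
\item If $\alpha = \infty$, then $\gamma = R$ for small $t \ge 0$.
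\item If $\alpha < \infty$, let $p$ be the number of orders less than $\alpha$. Write $\Sigma = \diag(\Sigma_1,\Sigma_2)$ with $\Sigma_1$ of order $p$, and set $k := r-p$ and $M := \lim_{t \to 0}t^{-\alpha}\Sigma_2$. The Schur complement $Z$ of the leading $p \times p$ block of $\Sigma+F$ is defined for small $t>0$. With $Z(0) := 0$, it is almost optimal, and
\begin{equation}
\label{eq:Expansion}
[F - \diag(0,Z-t^\alpha M)]_\rho = o(\rho^\alpha).
\end{equation}
If $\gamma$ is a shortest path on $[-\delta,\delta]$, then $Z$ is almost optimal across $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a comparison inequality.} Let $I := [0,\rho]$ with $\rho$ small. We claim that
\begin{equation}
\label{eq:Comparison}
\int_I\norm{F'}^2 \le (1+K\rho)\int_I\norm{G'}^2
\end{equation}
for every $G \in H^1(I)$ that agrees with $F$ at the ends of $I$ and satisfies $\rank(\Sigma+G) \le r$. Set $\Delta := UFV^\tp$ and $\tilde\Delta := UGV^\tp$. Comparing the energies of $\gamma = R+\Delta$ and $R+\tilde\Delta$ and integrating by parts, we get
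\begin{equation*}
\int_I\big(\norm{\Delta'}^2 - 2\ip{R''}{\Delta}\big) \le \int_I\big(\norm{\tilde\Delta'}^2 - 2\ip{R''}{\tilde\Delta}\big).
\end{equation*}
By \eqref{eq:Reach} and \eqref{eq:Hardy}, on each side the integral of the second term is at most $K\rho$ times that of the first. Moreover, $\norm{\Delta'}$ and $\norm{F'}$ differ by at most $K\norm{F}$, and $\norm{F}_{L^2(I)} \le \rho\norm{F'}_{L^2(I)}$. The same holds for $\tilde\Delta$ and $G$, and \eqref{eq:Comparison} follows.

If $R = \ell$ and $\gamma$ is a shortest path on $[-\delta,\delta]$, then \eqref{eq:Comparison} also holds for $I = [-\rho,\rho]$. Indeed, $R''=0$ and, although $G(0)$ need not vanish, $\norm{G}_{L^2(I)} \le 2\rho(\norm{F'}_{L^2(I)} + \norm{G'}_{L^2(I)})$.

\emph{Step 2: coordinates.} For now, define $p$ as the number of indices $i$ such that $\alpha_i < \infty$ and $[F]_\rho = o(\rho^{\alpha_i})$. Since $\sigma_{r+1}(\Sigma(t)) \le \norm{F(t)} \le [F]_t$, we have $p \le r$. Let $\nu := \alpha_{p+1}$ and $k := r-p$. Then $p$ is the number of orders less than $\nu$. By Lemma~\ref{lemma:FirstOrder}, $[F]_\rho = O(\rho^{3/2})$, so that $\nu \ge 2$. We will show that $\nu = \alpha$.

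Take leading blocks of order $p$. For $a = (G_{11},G_{12},G_{21})$ with $\norm{a}/t^{\alpha_p}$ small, let
\begin{equation*}
C(t,a) := G_{21}(\Sigma_1(t)+G_{11})^{-1}G_{12}.
\end{equation*}
If $p=0$, then $a$ is void and $C := 0$. By \eqref{eq:Schur}, $\rank(\Sigma+G) \le r$ if and only if $\Sigma_2 + G_{22} - C(t,a)$ has rank at most $k$. We call $a$ and this matrix the \emph{coordinates} of $G$.

We have $\norm{\Sigma_1^{-1}} \le Kt^{-\alpha_p}$ and $\norm{\Sigma_1^{-1}\Sigma_1'} \le K/t$. Thus $\norm{C(t,a)} \le Kt^{-\alpha_p}\norm{a}^2$ and, along a path $a$,
\begin{equation*}
\Big\Vert\frac{\mathrm{d}}{\mathrm{d}t}C(t,a)\Big\Vert \le K\frac{\norm{a}}{t^{\alpha_p}}\Big(\norm{a'} + \frac{\norm{a}}{t}\Big).
\end{equation*}
If $a(0)=0$, Hardy's inequality then gives
\begin{equation}
\label{eq:Correction}
[C(\cdot,a)]_\rho \le K[a]_\rho\sup_{0<t\le\rho}\frac{\norm{a(t)}}{t^{\alpha_p}}.
\end{equation}
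From now on, $(a,Z)$ denotes the coordinates of $F$, which exist for small $t>0$ by the choice of $p$.

\emph{Step 3: the size of $F$.} Let $\varphi$ be $0$ on $[0,\rho/1000]$ and increase affinely to $1$ on $[\rho/1000,\rho]$, so that $[\varphi]_\rho \le 1.001$. Let $G$ have coordinates $(\varphi a(\rho),\varphi Z(\rho))$. Then
\begin{equation*}
G = \varphi F(\rho) + \diag\big(0,\ \varphi\Sigma_2(\rho) - \Sigma_2 - \varphi C(\rho,a(\rho)) + C(\cdot,\varphi a(\rho))\big).
\end{equation*}
Since $\norm{a(\rho)} = o(\rho^{\alpha_p})$, \eqref{eq:Correction} gives $[G]_\rho \le (1.001+o(1))\norm{F(\rho)} + K\rho^\nu$, where the last term is absent if $\nu = \infty$. By \eqref{eq:Comparison}, Lemma~\ref{lemma:Dyadic} applies to $F$. If $\nu = \infty$, then $\alpha = \infty$ and $F = 0$ near $0$, and we are done. We assume henceforth that $\nu < \infty$, in which case $[F]_\rho = O(\rho^\nu)$.

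\emph{Step 4: reduction to the model problem.} Write $\Sigma_2 = t^\nu M + O(t^{\nu+1})$ and $Y := Z - t^\nu M$. Since $\alpha_p \le \nu-1$, \eqref{eq:Correction} gives
\begin{equation}
\label{eq:Remainder}
[F_{22}-Y]_\rho = O(\rho^{\nu+1}), \qquad [F]_\rho^2 = [a]_\rho^2 + [Y]_\rho^2 + O(\rho^{2\nu+1}).
\end{equation}
The competitor with coordinates $(\varphi a(\rho),Z)$ satisfies the same estimates, with $\varphi a(\rho)$ in place of $a$. Thus \eqref{eq:Comparison} yields $[a]_\rho^2 \le 1.001^2\norm{a(\rho)}^2 + K\rho^{2\nu+1}$, and Lemma~\ref{lemma:Dyadic} yields $[a]_\rho = O(\rho^{\nu+1/2})$. This proves \eqref{eq:Expansion} with $\nu$ in place of $\alpha$.

Next, we check \eqref{eq:AlmostOptimal} with exponent $\nu$. The first inequality follows from \eqref{eq:Remainder}. For the second, we may assume that $\En_I(\tilde{Z}) \le \En_I(Z)$. The competitor $G$ with coordinates $(a,\tilde{Z})$ satisfies $G_{22} - (\tilde{Z}-t^\nu M) = F_{22}-Y$. Hence \eqref{eq:Comparison} and \eqref{eq:Remainder} give $\En_I(Z) \le \En_I(\tilde{Z}) + K\rho^{2\nu}$.

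If $\rank M \le k$, then Proposition~\ref{prop:OneSided} gives $[Y]_\rho = o(\rho^\nu)$, so that $[F]_\rho = o(\rho^\nu)$. This contradicts the definition of $p$. Therefore more than $r-p$ orders are equal to $\nu$, which means that $\nu = \alpha_{r+1} = \alpha$. This proves both one-sided statements.

Finally, if $\alpha < \infty$, then $R = \ell$. If $\gamma$ is a shortest path on $[-\delta,\delta]$, the above applies on both sides of $0$ with the same $p$. The competitors $(a,\tilde{Z})$ in \eqref{eq:Comparison} with $I = [-\rho,\rho]$ then show that $Z$ is almost optimal across $0$.
\end{proof}

The dependence on the initial data in the next proposition is needed only in Section~\ref{sec:HopfRinow}.

\begin{proposition}
\label{prop:ExistenceGap}
The set of tangent pairs with $q=0$ is a countable union of analytic manifolds $\mathcal{P}$ with the following property. There are $\delta>0$ and curves $\gamma_u : [-\delta,\delta] \to \V$, analytic in $(u,t) \in \mathcal{P} \times [-\delta,\delta]$, such that $(\gamma_u(0),\gamma_u'(0)) = u$ and $\gamma_u$ is the only shortest path on $[-\delta,\delta]$ between its endpoints. Either $\gamma_u$ is a line segment in $\Sing$, or
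\begin{equation}
\label{eq:Structure}
\gamma_u = \hat{U}\diag(\hat{S},0)\hat{V}^\tp, \qquad \gamma_u'' = t^{\beta-2}\hat{U}\diag(0,N)\hat{V}^\tp,
\end{equation}
where $\beta \ge 2$ is an integer, $\hat{U}$ and $\hat{V}$ are orthogonal, $\hat{S}$ has order $r$, and $\hat{U}$, $\hat{V}$, $\hat{S}$, $N$ and $\hat{J} := t^{\beta-1}\hat{S}^{-1}$ are analytic in $(u,t)$.
\end{proposition}

\begin{proof}
\emph{Step 1: the normal form.} Classify the pairs by $(\alpha_1,\dots,\alpha_r)$ and, if $\alpha_r < \infty$, by the position of the first $r \times r$ minor of $\ell$ that has least order. The $j \times j$ minors of $\ell$ are polynomials of degree at most $j$ in $t$. Hence there are finitely many classes, and each is semialgebraic, thus a finite union of analytic manifolds. By second countability, it suffices to work near one point $u_0$ of one of these manifolds.

If $\alpha_r = \infty$, we take $\gamma_u := \ell$. Otherwise, let $\beta := \max\{2,\alpha_r+1\}$, so that $\alpha_r < \beta \le \alpha_{r+1}$. After permutations, the chosen minor is $\det\ell_{11}$. Up to sign, the entries of
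\begin{equation*}
\ell_{11}^{-1}, \qquad P_0 := \ell_{21}\ell_{11}^{-1}, \qquad Q_0 := \ell_{11}^{-1}\ell_{12}, \qquad \ell_{22} - \ell_{21}\ell_{11}^{-1}\ell_{12}
\end{equation*}
are minors of $\ell$ of sizes $r-1$, $r$, $r$ and $r+1$, divided by $\det\ell_{11}$. Consequently $t^{\beta-1}\ell_{11}^{-1}$, $P_0$, $Q_0$ and $t^{-\beta}(\ell - [I_r \; P_0^\tp]^\tp\ell_{11}[I_r \; Q_0])$ are analytic near $(u_0,0)$. The Gram--Schmidt process, applied to $\left[\begin{smallmatrix} I & 0 \\ P_0 & I \end{smallmatrix}\right]$ and $\left[\begin{smallmatrix} I & 0 \\ Q_0^\tp & I \end{smallmatrix}\right]$, gives \eqref{eq:NormalForm}. All the matrices there are analytic in $(u,t)$, and $J_0$ is divisible by $t$.

\emph{Step 2: an analytic solution.} The matrices $J$, $P$ and $Q$ are then divisible by $t$. After $E_{22}$ is eliminated by \eqref{eq:Constraint}, the system \eqref{eq:Geodesic} reads
\begin{equation}
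\label{eq:Fuchs}
\mathcal{D}x = t\,\Phi(t,u,x,\theta x,\theta^2x),
\end{equation}
with $\Phi$ analytic near $(0,u_0,0,0,0)$. Use local coordinates in which $u_0=0$, and choose $\kappa>0$ such that the Taylor series of $\Phi$ converges absolutely on the polydisc of radius $2\kappa$. For $\delta \le \kappa$, consider the Banach algebra of real power series $\sum c_{j,i}t^ju^i$ with norm $\sum|c_{j,i}|\delta^{j+|i|}$.

The operator $\mathcal{D}$ multiplies $c_{j,i}$ by $(j+\beta)(j+\beta-1) \ge \max\{1,j^2\}$. Thus $\mathcal{D}^{-1}$, $\theta\mathcal{D}^{-1}$ and $\theta^2\mathcal{D}^{-1}$ have norm at most $1$. On the set of $w$ whose components have norm at most $\kappa$, the map $w \mapsto \Phi(t,u,\mathcal{D}^{-1}w,\theta\mathcal{D}^{-1}w,\theta^2\mathcal{D}^{-1}w)$ is therefore bounded and Lipschitz, uniformly in $\delta$. Multiplication by $t$ multiplies norms by $\delta$. For small $\delta$, the contraction principle provides an analytic solution $x = \mathcal{D}^{-1}w$ of \eqref{eq:Fuchs}.

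By Lemma~\ref{lemma:Equation}, the corresponding curve $\gamma_u$ is a Riemannian geodesic for $t \ne 0$. It has initial data $u$ because $\beta \ge 2$. Orthonormalizing the outer factors of \eqref{eq:Factorization} gives \eqref{eq:Structure}.

\emph{Step 3: minimality.} We shrink the neighborhood of $u_0$ so that the constants below are uniform in $u$, and we let $L$ bound $\norm{\hat{J}}$. Let $\gamma_u+\Delta$ be a path in $\V$ on $[-\delta,\delta]$ with $\Delta(\pm\delta) = 0$ and $\Delta \ne 0$. Set $e := \norm{\Delta'}_{L^2}$, $\mu := \max\norm{\Delta} \le \sqrt{\delta}e$ and $D := \hat{U}^\tp\Delta\hat{V}$. The energy of this path exceeds that of $\gamma_u$ by
\begin{equation}
\label{eq:Excess}
e^2 - 2\int_{-\delta}^\delta t^{\beta-2}\ip{N}{D_{22}}.
\end{equation}
Let $\tau := \min\{\delta,(2L\mu)^{1/(\beta-1)}\}$. The times $|t| \le \tau$ contribute at most $K\tau^{\beta-1}\mu \le K\mu^2$ to the integral. For $\tau < |t| \le \delta$, we have $\norm{\hat{S}^{-1}D_{11}} \le \frac12$, and \eqref{eq:Schur} gives $D_{22} = D_{21}(\hat{S}+D_{11})^{-1}D_{12}$. Hence
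\begin{equation*}
t^{\beta-2}\ip{N}{D_{22}} = \frac{g(t)}{t} + O(\mu^3|t|^{-\beta}), \qquad g := \ip{N}{D_{21}\hat{J}D_{12}}.
\end{equation*}
If $\tau < \delta$, the remainder contributes at most $K\mu^3\tau^{1-\beta} \le K\mu^2$. In the main term, the two sides of $0$ compensate each other. Indeed, $|g'| \le K\mu(\mu+\norm{\Delta'})$, so that
\begin{equation*}
\int_\tau^\delta\frac{|g(t)-g(-t)|}{t} \le K\int_0^\delta\frac{\mu^2t + \mu e\sqrt{t}}{t} \le K\delta e^2.
\end{equation*}
Thus \eqref{eq:Excess} is at least $(1-K\delta)e^2$, which is positive once $\delta$ is small enough.
\end{proof}

\begin{proposition}
\label{prop:UniquenessGap}
Let $\gamma$ be a shortest path on an interval that contains $0$, and let $u := (\gamma(0),\gamma'(0))$. If $q(u) = 0$, then $\gamma = \gamma_u$ near $0$.
\end{proposition}

\begin{proof}
The curve $R := \gamma_u$ lies in $\V$, so its order $\alpha_{r+1}$ is infinite. Either it is a line or, by \eqref{eq:Structure}, $\norm{R''}_2 \le K\sigma_r(R)/|t|$. Apply the first point of Lemma~\ref{lemma:BlowUp} on each side of $0$ on which $\gamma$ is defined.
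\end{proof}

If $q>0$, then an analytic SVD of $\ell$ has the form \eqref{eq:NormalForm} with
\begin{equation}
\label{eq:ResonantForm}
\beta = \alpha, \qquad A = \diag(0,A_{22}), \qquad \norm{J_0(0)}_2\norm{A_{22}(0)}_2 = q.
\end{equation}
The last two propositions use this form.

\begin{proposition}
\label{prop:ExistenceResonant}
Let $0<q<1$. For small $t>0$, there is exactly one Riemannian geodesic $\gamma = \ell + t^\alpha UEV^\tp$ such that $(x,\theta x) \to 0$ as $t \to 0^+$. For this geodesic, $E$ extends analytically to $t=0$. If $4\alpha(\alpha-1)q \le 1$, then $\gamma$ is a shortest path on $[0,\rho]$ for small $\rho$.
\end{proposition}

\begin{proof}
Here $P = E_{21}J$ and $Q = JE_{12}$. After $E_{22}$ is eliminated, \eqref{eq:Geodesic} reads $\mathcal{D}x = \mathcal{L}x + \Phi(t,x,\theta x,\theta^2x)$, where
\begin{equation*}
\mathcal{L}x := \alpha(\alpha-1)\big(0,\ J_0(0)^\tp E_{21}^\tp A_{22}(0),\ A_{22}(0)E_{12}^\tp J_0(0)^\tp\big).
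\end{equation*}
The function $\Phi$ is analytic for small $(t,x)$, and its restriction to $t=0$ vanishes to second order at the origin. It is affine in $\theta^2x$, with a coefficient that vanishes at $x=0$. For small $(t,x)$ we can therefore solve for $\theta^2x$. Together with $\theta t = t$, this gives an autonomous analytic system for $(t,x,\theta x)$ in the time $\log t$, with an equilibrium at the origin.

The linearization at the origin is block triangular. The variable $t$ contributes the eigenvalue $1$. For every other eigenvalue $z$, the number $(z+\alpha)(z+\alpha-1)$ is an eigenvalue of $\mathcal{L}$. By \eqref{eq:ResonantForm}, the norm of $\mathcal{L}$ is at most $\alpha(\alpha-1)q < \alpha(\alpha-1)$, which forces $\operatorname{Re}z < 0$. The equilibrium is thus hyperbolic, and its unstable eigenspace is a line transverse to $\{t=0\}$.

By the stable manifold theorem for analytic systems \cite[Chapter~13, \S4]{CoddingtonLevinson}, the trajectories that tend to the origin in backward time form locally an analytic curve tangent to that line. This curve is an analytic graph over $t$, which proves the first two statements.

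For this solution, $A+E = O(t)$. Hence $\sigma_r(\gamma) = \sigma_r(\ell) + O(t^{\alpha+1})$ and $H = -\alpha(\alpha-1)A(0) + O(t)$, so that
\begin{equation*}
\frac{\norm{\gamma''}_2}{\sigma_r(\gamma)} \le \frac{\alpha(\alpha-1)q}{t^2} + \frac{K}{t}.
\end{equation*}
Assume that $4\alpha(\alpha-1)q \le 1$, and let $\gamma+\Delta$ be a path in $\V$ on $[0,\rho]$ with the same endpoints as $\gamma$. By \eqref{eq:Reach}, its energy exceeds that of $\gamma$ by
\begin{equation*}
\int_0^\rho\big(\norm{\Delta'}^2 - 2\ip{\gamma''}{\Delta}\big) \ge \int_0^\rho\Big(\norm{\Delta'}^2 - \Big(\frac{1}{4t^2}+\frac{K}{t}\Big)\norm{\Delta}^2\Big).
\end{equation*}
By \eqref{eq:ImprovedHardy}, this is nonnegative if $\rho \le 1/K$.
\end{proof}

\begin{proposition}
\label{prop:UniquenessResonant}
Let $\gamma : [0,\delta] \to \V$ be a shortest path whose initial data satisfy $q>0$. Then $4\alpha(\alpha-1)q \le 1$, and $\gamma$ coincides near $0$ with the geodesic of Proposition~\ref{prop:ExistenceResonant}. No shortest path on an interval $[-\delta',\delta']$ has these data at $0$.
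\end{proposition}

\begin{proof}
Apply Lemma~\ref{lemma:BlowUp} with $R = \ell$. Since $\alpha_r = \alpha_{r+1} < \infty$, we have $1 \le k < \rank M$ and $q = \sigma_{k+1}(M)/\sigma_k(M)$. The first statement is then \eqref{eq:Threshold}, and the last one follows from Proposition~\ref{prop:TwoSided}.

The matrix $M$ is diagonal and $W$ retains its first $k$ entries, so $\diag(0,W-M) = -A(0)$. By \eqref{eq:Expansion} and Proposition~\ref{prop:OneSided}, $[F+t^\alpha A(0)]_\rho = o(\rho^\alpha)$. As $F = t^\alpha E$, it follows that $x(t) \to 0$ and that $\int_{\rho/2}^\rho\norm{\theta x}^2\,\mathrm{d}t/t \to 0$.

In particular, $I_r+J_0E_{11}$ is invertible for small $t>0$. There, $\gamma$ has rank $r$, is a Riemannian geodesic, and solves the autonomous system of the preceding proof. Each interval $[\rho/2,\rho]$ contains a time at which $(t,x,\theta x) = o(1)$. These intervals have length $\log 2$ in the time $\log t$, and the origin is an equilibrium. By continuous dependence on initial conditions, $(t,x,\theta x) = o(1)$ on the whole interval. The uniqueness in Proposition~\ref{prop:ExistenceResonant} thus applies.
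\end{proof}

We can now conclude. The third and fourth points of Theorem~\ref{theorem:Main} follow directly from the four propositions. Let $\gamma$ be a shortest path on $[t_0,t_1]$. By Lemma~\ref{lemma:FirstOrder}, it defines a tangent pair at every time. At an interior time, $q=0$ by Proposition~\ref{prop:UniquenessResonant}, so $\gamma$ is analytic there by Proposition~\ref{prop:UniquenessGap}. At $t_0$ and, after reversing time, at $t_1$, it is analytic by Proposition~\ref{prop:UniquenessGap} or \ref{prop:UniquenessResonant}. The same two propositions show that two shortest paths with the same initial data agree near $t_0$, hence everywhere by analyticity. This proves the first point.

Near each time, $\gamma$ is either a line segment in $\Sing$ or of the form \eqref{eq:Factorization} with $P$ and $Q$ analytic. If the first case occurs once, it holds on all of $[t_0,t_1]$ by analyticity. Otherwise, the times of rank less than $r$ are isolated, hence finite in number, and \eqref{eq:Factorization} shows that $\im\gamma(t)$ and $\im\gamma(t)^\tp$ extend analytically across them as $r$-dimensional subspaces. By \eqref{eq:Cone}, so does $T(\gamma(t))$. This proves the second point. \qed

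\section{Complementary results}
\label{sec:Complementary}
Section~\ref{subsec:Limits} returns to the continuity of the tangent cone, and Section~\ref{subsec:Exponential} concerns the exponential map. Section~\ref{subsec:Symmetric} shows that Theorem~\ref{theorem:Main} does not carry over to symmetric matrices.

\subsection{Limits of the tangent cone along a shortest path}
\label{subsec:Limits}
Along an arbitrary sequence in $\M$ that tends to a singular point, the inner and outer limits of the tangent cone can be far apart \cite[Theorem~4.1]{OlikierAbsil}. Along a shortest path they coincide, and they are the same on both sides of the singular point.

\begin{corollary}
Let $\gamma : [t_0,t_1] \to \V$ be a shortest path that is not contained in $\Sing$. Then, for every $\tau \in [t_0,t_1]$,
\begin{equation*}
\setlim_{t \to \tau,\ t \ne \tau}T(\gamma(t)) = \mathcal{T}(\tau)
\end{equation*}
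in the sense of Painlev\'e. Moreover, parallel transport along $\gamma$ extends analytically across the times at which the rank drops.
\end{corollary}

\begin{proof}
Convergence in the Grassmann manifold implies convergence in the sense of Painlev\'e \cite[Proposition~6.1]{OlikierAbsil}. If $\Pi(t)$ is the orthogonal projector onto $\mathcal{T}(t)$, then parallel fields solve the linear equation $\xi' = \Pi'\xi$, whose coefficients are analytic on $[t_0,t_1]$.
\end{proof}

\subsection{The exponential map at a point of arbitrary rank}
\label{subsec:Exponential}
For $X \in \V$, let $\Omega(X) \subseteq T(X)$ be the set of initial velocities of the shortest paths $\gamma : [0,1] \to \V$ with $\gamma(0) = X$.

\begin{corollary}
For every $X \in \V$, the formula $\exp_X(\gamma'(0)) := \gamma(1)$ defines a map from $\Omega(X)$ onto $\V$. The cone generated by $\Omega(X)$ is dense in $T(X)$. It is equal to $T(X)$ if and only if $\rank X \in \{0,1,r\}$.
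\end{corollary}

\begin{proof}
The map is well defined by Theorem~\ref{theorem:Main}, and it is onto because shortest paths exist. The cone generated by $\Omega(X)$ is described by the third point of the theorem. Let $s := \rank X$. The vectors in \eqref{eq:Cone} with $\rank D_{22} = r-s$ are dense in $T(X)$. They satisfy $\alpha_r \le 1$, and hence $q=0$. If $s=r$, they fill $T(X)$.

If $s \le 1$ and $q>0$, then at most one order is zero and $\alpha_r = \alpha_{r+1} \ge 2$. Thus $r+2 \le \alpha_1+\dots+\alpha_{r+1} < \infty$. This is impossible, because the minors of size $r+1$ of $\ell$ have degree at most $r+1$.

If $2 \le s < r$, we may assume that $X$ is diagonal with positive entries $x_1,\dots,x_s$ followed by zeros. Let $\eta$ have the entry $\sqrt{x_i}$ at $(i,s+i)$ and $(s+i,i)$ for $i \in \{1,2\}$, the entry $1$ at $(j,j)$ for $s+3 \le j \le r+1$, and zeros elsewhere. Both $\sigma_r(\ell)$ and $\sigma_{r+1}(\ell)$ are asymptotic to $t^2$. Hence $\eta \in T(X)$ and $q=1$, so that $\eta$ starts no shortest path.
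\end{proof}

\subsection{Symmetric matrices}
\label{subsec:Symmetric}
In the variety of symmetric matrices of rank at most one, the trace vanishes only at the origin. If $v$ and $w$ are linearly independent, every path from $vv^\tp$ to $-ww^\tp$ in that variety thus passes through the origin. The shortest one consists of two segments that meet at a corner.

\section{Connection with the Hopf--Rinow theorem}
\label{sec:HopfRinow}
By the Hopf--Rinow theorem, any two points of a complete connected Riemannian manifold are joined by a minimizing geodesic. In this section, we determine how far $\M$ is from having this property. For $X \in \M$, let $\mathcal{B}(X)$ be the set of $Y \in \M$ such that some shortest path in $\V$ from $X$ to $Y$ meets $\Sing$. This set is never empty, since it contains $-X$.

\begin{theorem}
\label{theorem:HopfRinow}
For every $X \in \M$, the set $\mathcal{B}(X)$ is closed in $\M$ and has Hausdorff dimension at most
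\begin{equation*}
d_{r-1}+1 = d_r - (m+n-2r).
\end{equation*}
Every $Y \in \M \setminus \mathcal{B}(X)$ is joined to $X$ by a Riemannian geodesic that has minimal length in $\V$, and hence in $\M$. The bound on the dimension is attained for all $X$ in a nonempty open subset of $\M$.
\end{theorem}

\begin{proof}
The statement about $Y \notin \mathcal{B}(X)$ follows from the existence of shortest paths. By Proposition~\ref{prop:Segments}, their length depends continuously on their endpoints. Thus uniform limits of shortest paths are shortest paths, and $\mathcal{B}(X)$ is closed by the Arzel\`a--Ascoli theorem.

\emph{Step 1: countably many analytic families.} Take $\mathcal{P}$ and $\delta$ as in Proposition~\ref{prop:ExistenceGap}, and an open interval $I$ with rational ends and length less than $\delta$. The curves $I \ni t \mapsto \gamma_u(t-c)$, with parameter $(u,c) \in \mathcal{P} \times I$, form what we call a local family. There are countably many local families.

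Let $\gamma$ be a shortest path on $[0,1]$ with both ends in $\M$. Then $q=0$ at all times. By Proposition~\ref{prop:UniquenessGap}, analyticity and compactness, there are finitely many local families, whose intervals $I_i$ cover $[0,1]$, such that $\gamma$ agrees on $I_i \cap [0,1]$ with a member of the $i$th one.

Fix such a finite collection and an index $j$. Consider the tuples that consist of one parameter for each family and a time $\tau \in I_j \cap (0,1)$, subject to three conditions:
\begin{itemize}
\item the members agree on the overlaps of their intervals;
\item the glued curve has the value $X$ at time $0$;
\item the $j$th member has rank less than $r$ at time $\tau$.
\end{itemize}
By Theorem~\ref{theorem:Main}, the first condition amounts to equal positions and velocities at one fixed time in each overlap. The tuples thus form an analytic subset of an analytic manifold. Such a set is a countable union of analytic submanifolds \cite[\S2]{BierstoneMilman}. On each of them, the glued curve $\Gamma_w(t)$ is analytic in the tuple $w$ and in $t \in [0,1]$.

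Let $\pi(w) := (\Gamma_w(\tau),\tau)$. On a connected analytic manifold, the set on which $\pi$ has less than maximal rank is a proper analytic subset. By induction on the dimension, we may thus assume that $\pi$ has constant rank on each submanifold. That rank is at most $d_{r-1}+1$, because $\pi$ takes its values in $\Sing \times (0,1)$. By the constant rank theorem, the tuples are covered by countably many charts $\mathcal{W}_1 \times \mathcal{W}_2$, products of balls centered at $0$, in which $\pi$ depends only on the first factor and $\dim\mathcal{W}_1 \le d_{r-1}+1$.

\emph{Step 2: the upper bound.} Every $Y \in \mathcal{B}(X)$ is the endpoint of a shortest path $\gamma = \Gamma_{(w_1,w_2)}$ in one of these charts. As $w$ runs through $\{w_1\} \times \mathcal{W}_2$, the time $\tau$ and the values $\Gamma_w(0)$ and $\Gamma_w(\tau)$ do not change. Hence, for a derivative $\partial$ along $\mathcal{W}_2$,
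\begin{equation*}
\partial\int_0^\tau\norm{\Gamma_w'}^2 = -2\int_0^\tau\ip{\Gamma_w''}{\partial\Gamma_w} = 0.
\end{equation*}
Indeed, either $\Gamma_w''=0$, or $\Gamma_w$ has rank $r$ at all but finitely many times, and at those times $\Gamma_w''$ is normal while $\partial\Gamma_w$ is tangent.

The curves $\Gamma_{(w_1,0)}$ and $\gamma$ therefore have the same energy on $[0,\tau]$. The path that follows the first on $[0,\tau]$ and the second on $[\tau,1]$ is then a shortest path. By Theorem~\ref{theorem:Main} it is analytic, so $\Gamma_{(w_1,0)} = \gamma$ on $[0,1]$. Thus $\mathcal{B}(X)$ is covered by the images of countably many analytic maps $\mathcal{W}_1 \ni w_1 \mapsto \Gamma_{(w_1,0)}(1)$, which gives the bound.

\emph{Step 3: sharpness.} By \eqref{eq:Cone}, the tangent pairs with $\alpha_1 = \dots = \alpha_{r-1} = 0$ and $\alpha_r = 1$ form a manifold of dimension $d_{r-1}+d_r$. They satisfy $q=0$. One of the manifolds $\mathcal{P}$ constructed in Proposition~\ref{prop:ExistenceGap} thus consists of such pairs and has that dimension. For $u \in \mathcal{P}$, the curve $\gamma_u$ has rank less than $r$ only at $t=0$, and each of its arcs is the only shortest path between its endpoints. Consequently, the analytic map
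\begin{equation*}
\mathcal{P} \times (0,\delta) \to \M \times \M : (u,\tau) \mapsto \big(\gamma_u(-\tau),\gamma_u(\delta-\tau)\big)
\end{equation*}
is injective, and hence an embedding on some nonempty open set. We obtain a manifold of dimension $d_r+d_{r-1}+1$ that consists of pairs $(X,Y)$ with $Y \in \mathcal{B}(X)$. Restrict the projection $(X,Y) \mapsto X$ to a nonempty open subset on which it has constant rank. By Step~2, its fibers have dimension at most $d_{r-1}+1$. It is therefore a submersion, its image is open, and its nonempty fibers have dimension exactly $d_{r-1}+1$.
\end{proof}

\end{document}
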